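# Adaptive Dynamic Programming With Arbitrary Errors on Sets of Small Density: Upper Bounds and Breakdown for Systems With Controllable Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies iterative adaptive dynamic programming (ADP) for undiscounted discrete-time nonlinear systems. Liu and Wei bounded the iterates when each exceeds its exact Bellman update by a factor of at most $\sigma<(\gamma+1)/\gamma$ at every state. We allow any finite $\sigma$, together with unbounded errors on sets that change with the iteration and fill at most a fraction $\eta$ of each ball centered at the origin. We assume a controllable linearization, a locally quadratic utility, and some regularity. For small $\eta$, the best asymptotic upper bound for uniform errors then remains valid, up to a small factor, on all but a small fraction of the states of a given bounded region. Near the origin, and in a norm adapted to $\sigma$, the worst-case fraction of states at which the relative error is unbounded is found exactly for $\eta\ne(\nu-1)^{\nu-1}/\nu^\nu$, where $\nu$ is the controllability index. It equals one above this value, in every norm. For $C^2$ data with an invertible linearization, the local excess error is $O(\eta^{2/n})$ outside a fraction $O(\eta)$ of the states, and this exponent is optimal.

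**Index Terms**—Adaptive dynamic programming (ADP), approximation errors, controllability index, Lovász local lemma, optimal control, value iteration.

## I. INTRODUCTION

Value iteration is one of the basic ADP methods for solving the Hamilton–Jacobi–Bellman equation. Its convergence for undiscounted nonlinear problems is studied in [2]–[4], and recent stopping criteria for exact iterations are given in [9]. In an implementation, however, each iterate is fitted by a critic network, and the fitting errors propagate.

The main theorem of Liu and Wei [1, Th. 3.3] controls this propagation. Let $F$ be the system function, $U$ the utility, $J^*$ the optimal performance index function, $\hat V_i$ the computed iterate, and $\Gamma_i$ the exact Bellman update of $\hat V_{i-1}$. Suppose that $J^*\le\hat V_0\le\delta J^*$, that $\hat V_i\le\sigma\Gamma_i$ everywhere, and that

$$J^*(F(x,u))\le\gamma U(x,u)\ \ \forall x,u,\qquad 1\le\sigma<\frac{\gamma+1}{\gamma}.\tag{1}$$

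Their argument then gives

$$\limsup_{i\to\infty}\hat V_i(x)\le\frac{\sigma}{1-\gamma(\sigma-1)}\,J^*(x).\tag{2}$$

Later work treats more general initializations [5], errors dominated by the utility [6], and closed-loop stability [7], [8]. All of these results bound the error at every state of the region considered, whereas least-squares training controls only an average. Average errors are handled for discounted problems in [10] and [11] through concentrability coefficients. These involve densities of future state distributions, which can grow exponentially or fail to exist when a deterministic system is driven to a point.

To our knowledge, it has not been determined whether (2) survives when the error condition fails on a set of positive measure. A union bound does not decide this, because the horizon is unbounded and the exceptional set may move. Under the assumptions of Section II, we obtain the following results.

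1. Controllability of the linearization gives a local bound for every $\sigma$ and an explicit range of exceptional densities (Theorem 3.1).
2. On every bounded region, the best possible bound for uniform errors persists in measure under exceptional sets of small density. Neither inequality in (1) is needed. When both hold, this bound is at most the right side of (2) (Lemma 3.3 and Theorem 3.2).
3. The estimate of Theorem 3.1 is exact. If the linearization is invertible, its controllability is also necessary for tolerating any positive density (Theorem 3.3).
4. For $C^2$ data and an invertible linearization, the optimal local error rate is obtained (Theorem 3.4).

Our assumptions on the system are not all implied by those of [1]. As in (2), the guarantees are upper bounds. They must exclude some states, since the iterates are unrestricted on the exceptional sets.

Several tools are borrowed. Comparison with an extremal exact iteration is used in [2] and [6], and exponentially weighted costs go back to [12]. The number $(\nu-1)^{\nu-1}/\nu^\nu$ is Shearer's threshold [14] in the Lovász local lemma [13] for $(\nu-1)$-dependent sequences. This threshold, the associated recursion, and the extremal pattern used in Theorem 3.3 are known from [15] and [16]. Our contribution is to show that they govern error propagation in ADP, and to derive the bounds above.

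Section II states the problem, and Section III contains the analysis. Section IV gives consequences for critic training. Section V presents two examples, and Section VI concludes the paper.

## II. PROBLEM STATEMENT

Consider the system $x_{k+1}=F(x_k,u_k)$ with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. For $\sigma\ge1$, define

$$J_\sigma(x_0)=\inf_{u_0,u_1,\dots}\sum_{k=0}^\infty\sigma^{k+1}U(x_k,u_k).\tag{3}$$

The optimal performance index function is $J^*=J_1$.

*Assumption 1:* $F$ is continuous, $F(0,0)=0$, and $F$ is $C^1$ near the origin, with linearization $Ax+Bu$.

*Assumption 2:* $U$ is continuous, positive definite, and radially unbounded. At the origin, $U(x,u)=x^TQx+u^TRu+o(|x|^2+|u|^2)$ with $Q,R>0$.

*Assumption 3:* The pair $(A,B)$ is controllable. Its controllability index $\nu$ is the least integer for which $[B,AB,\dots,A^{\nu-1}B]$ has rank $n$.

*Assumption 4:* $J^*$ is finite everywhere, and preimages under $F$ of Lebesgue null sets are null.

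The second part of Assumption 4 holds for every real-analytic $F$ satisfying Assumption 3. Indeed, $DF$ has rank $n$ at the origin, and hence almost everywhere.

Fix a continuous function $\hat V_0\ge0$ with $\hat V_0(x)=O(|x|^2)$ at the origin. The algorithm of [1] computes a control law $\hat v_{i-1}$ that approximately attains

$$\Gamma_i(x)=\inf_u\{U(x,u)+\hat V_{i-1}(F(x,u))\}$$

and then sets

$$\hat V_i(x)=U(x,\hat v_{i-1}(x))+\hat V_{i-1}(F(x,\hat v_{i-1}(x)))+\pi_{i-1}(x),\tag{4}$$

where $\pi_{i-1}$ is the critic error. We leave this algorithm unchanged.

Given a norm $\|\cdot\|$ on $\mathbb R^n$, let $\mathcal B_r=\{x:\|x\|\le r\}$, and let $\mu_r$ be the uniform probability measure on $\mathcal B_r$. The *density* of a Borel set $E$ is

$$d(E)=\sup_{r>0}\mu_r(E).$$

Changing the norm changes $d$ by at most a constant factor.

*Definition 2.1:* Borel functions $\hat V_i:\mathbb R^n\to[0,\infty)$ form a *$(\sigma,\eta)$-sequence* if, for each $i\ge1$, there is a Borel set $E_i$ such that

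$$d(E_i)\le\eta,\qquad \hat V_i(x)\le\sigma\Gamma_i(x)\quad\forall x\notin E_i.$$

The error model of [1] is the case $E_i=\emptyset$. Below, the *LQ case* means that $F$ is linear and that $U$ and $\hat V_0$ are quadratic forms. The letters $c$ and $C$ denote positive constants that may change from line to line.

## III. PROPERTIES OF THE ITERATIVE ADP ALGORITHM WITH EXCEPTIONAL SETS

### A. Derivation of the Basic Estimates

Suppose that a trajectory satisfies $x_k\notin E_{i-k}$ for $0\le k<N$, where $N\le i$. Applying Definition 2.1 $N$ times gives

$$\hat V_i(x_0)\le\sum_{k<N}\sigma^{k+1}U(x_k,u_k)+\sigma^N\hat V_{i-N}(x_N).\tag{5}$$

One inexpensive trajectory that avoids the exceptional sets therefore suffices. We find it by randomizing the control, a device used only in the proofs.

For $t>0$, put $F_t(y,v)=F(ty,tv)/t$ and $U_t(y,v)=U(ty,tv)/t^2$. Put $F_0=Ay+Bv$ and $U_0=y^TQy+v^TRv$. Assumptions 1 and 2 imply two facts.

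**(S1)** $F_t$ and $U_t$ are jointly continuous in $(t,y,v)$. As $t\to0$, $F_t\to F_0$ in $C^1$ on bounded sets.

**(S2)** For $t$ in a bounded interval and fixed $L$, we have $U_t(y,v)\ge c(|y|^2+|v|^2)$ on $\{U_t\le L\}$.

By these facts and a diagonal argument, any sequence of trajectories with bounded $t$ and bounded costs has a termwise convergent subsequence. The limit is a trajectory of the limiting system, and its cost is at most the lower limit of the costs along that subsequence. We refer to this as *compactness*. In particular, the infimum in (3) is attained when it is finite.

Let $\eta_\nu=(\nu-1)^{\nu-1}/\nu^\nu$, with $\eta_1=1$. This is the maximum of $s(1-s)^{\nu-1}$ on $[0,1]$. For $0<\eta<\eta_\nu$, let $s(\eta)$ be the smallest positive root of $s(1-s)^{\nu-1}=\eta$, and define

$$b_\nu(\eta)=1-(1-s(\eta))^\nu .$$

This function is continuous and less than one, and $b_\nu(\eta)\sim\nu\eta$ as $\eta\to0$.

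The next lemma is a form of the local lemma that keeps track of the initial state. Its recursion is that of [14]–[16].

*Lemma 3.1:* Let $(\mathcal F_k)$ be a filtration, let $H_k\in\mathcal F_k$ be empty for all large $k$, and let $0<\eta<\eta_\nu$. Suppose that

$$\mathbb P(H_k)\le\alpha\quad(k<\nu),\qquad \mathbb P(H_k\mid\mathcal F_{k-\nu})\le\eta\quad(k\ge\nu).$$

If $D\in\mathcal F_0$ and $D\subset\bigcup_kH_k$, then $\mathbb P(D)\le\alpha\, b_\nu(\eta)/\eta$.

*Proof:* Write $s=s(\eta)$, $\lambda=1-s$, and $Z_k=\mathbb P(D\setminus\bigcup_{j\le k}H_j)$. For $k\ge\nu$,

$$Z_{k-1}-Z_k\le \mathbb P\Big(H_k\cap D\setminus\bigcup_{j\le k-\nu}H_j\Big)\le\eta Z_{k-\nu}.$$

For $k\ge\nu-1$, set $W_k=Z_k-s\sum_{j=1}^{\nu-1}\lambda^{j-1}Z_{k-j}$. Since $s\lambda^{\nu-1}=\eta$,

$$W_k-\lambda W_{k-1}=Z_k-Z_{k-1}+\eta Z_{k-\nu}\ge0\qquad(k\ge\nu).$$

Now $W_k=0$ for large $k$ and $\lambda>0$, so $W_{\nu-1}\le0$. On the other hand, $Z_{\nu-1}\ge\mathbb P(D)-\nu\alpha$ and $Z_{\nu-1-j}\le Z_{\nu-1}+j\alpha$. Hence

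$$W_{\nu-1}\ge\lambda^{\nu-1}(\mathbb P(D)-\nu\alpha)-\alpha s\sum_{j=1}^{\nu-1}j\lambda^{j-1}=\lambda^{\nu-1}\mathbb P(D)-\alpha\frac{1-\lambda^\nu}{s}.$$

The conclusion follows. ∎

*Lemma 3.2:* Let $\omega$ be uniform on a box $\Pi\subset\mathbb R^N$, and let $\Lambda:\mathbb R^N\to\mathbb R^n$ be linear and onto. There are $\theta,C>0$ such that $\Phi(\omega)$ has a probability density bounded by $C$ whenever $\Phi$ is $C^1$ and $\|D\Phi-\Lambda\|\le\theta$ on $\Pi$. If $\Pi=[-1,1]^N$ and $\Lambda$ selects $n$ distinct coordinates, any $C>2^{-n}$ is possible.

*Proof:* Choose $n$ coordinates on which $\Lambda$ restricts to an invertible matrix $\Lambda'$, and condition on the other coordinates. For small $\theta$, the derivative of the remaining map is uniformly close to $\Lambda'$ on a convex set. That map is therefore injective, and its Jacobian is uniformly close to $\det\Lambda'$. The change-of-variables formula gives both claims. ∎

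We also use the Brunovský form [17]. Under Assumption 3, there are linear coordinates $z^{a,j}$, with $1\le a\le m'=\operatorname{rank}B$, $1\le j\le\nu_a$, and $\max_a\nu_a=\nu$, in which the linearization reads

$$z^{a,j}_{k+1}=z^{a,j+1}_k\qquad(j<\nu_a).\tag{6}$$

The last coordinates $z_{k+1}^{a,\nu_a}$ can be assigned freely through the control.

Fix $\rho\in(0,1)$ with $\sigma\rho^2<1$. We call $\|x\|=\max_{a,j}\rho^{1-j}|z^{a,j}|$ a *$\sigma$-adapted norm*. In the coordinates $\rho^{1-j}z^{a,j}$, its unit ball is a cube, and there are matrices $K,G$ such that

$$A+BK=\rho S,\qquad BG=\rho T.$$

Here $S$ shifts each chain, and $T$ inserts a vector of $\mathbb R^{m'}$ into the last positions.

*Theorem 3.1:* Let Assumptions 1–3 hold, let $\sigma\ge1$ and $\kappa>1$, and use a $\sigma$-adapted norm. There are $r_0,M>0$ such that every $(\sigma,\eta)$-sequence with $0<\kappa\eta<\eta_\nu$ satisfies

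$$\mu_r\{\hat V_i>Mr^2\}\le b_\nu(\kappa\eta)\qquad\forall i\ge0,\ 0<r\le r_0.\tag{7}$$

Moreover, $J_\sigma(x)\le M\|x\|^2$ on $\mathcal B_{r_0}$. In the LQ case, one may take $\kappa=1$ and $r_0=\infty$.

*Proof:* Let $y_0$ be uniform on $\mathcal B_1$, and let $w_0,w_1,\dots$ be uniform on $[-1,1]^{m'}$, all independent. Let $\mathcal F_k$ be generated by $y_0,w_0,\dots,w_{k-1}$. Set

$$t_k=r\rho^k,\qquad x_k=t_ky_k,\qquad u_k=t_k(Ky_k+Gw_k).$$

The system becomes

$$y_{k+1}=Sy_k+Tw_k+g_k(y_k,w_k).$$

Given $0<\theta\le1/\nu$, (S1) provides $r_0$ such that, for $r\le r_0$, every $g_k$ has $C^1$ norm at most $\theta$ on $\mathcal B_2\times[-1,1]^{m'}$. Induction on $k$ gives $|y_k^{a,j}|\le1+(\nu_a-j+1)\theta$. Thus $\|y_k\|\le1+\nu\theta\le2$.

For $k\ge\nu$, condition on $\mathcal F_{k-\nu}$ and regard $y_k$ as a function of $(w_{k-\nu},\dots,w_{k-1})$. For $k<\nu$, regard it as a function of $(y_0,w_0,\dots,w_{k-1})$. Without the terms $g_j$, this function selects $n$ distinct coordinates. At most $\nu$ maps are composed, so those terms change its derivative by $O(\theta)$, uniformly in $k$.

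By Lemma 3.2 and the bound on $\|y_k\|$, for small $\theta$ the events $H_k=\{x_k\in E_{i-k}\}$, $k<i$, satisfy the hypotheses of Lemma 3.1 with both parameters equal to $\kappa\eta$.

For every realization, $U(x_k,u_k)\le Ct_k^2$ and $\hat V_0(x_k)\le Ct_k^2$. Since $\sigma\rho^2<1$, the right side of (5) with $N=i$ is at most $Mr^2$, with $M$ independent of $i$ and $r$. Consequently,

$$\{\hat V_i(x_0)>Mr^2\}\subset\bigcup_{k<i}H_k,$$

and Lemma 3.1 gives (7). The same cost estimate with $r=\|x_0\|$ bounds $J_\sigma$. In the LQ case $g_k=0$, and the distributions above are exactly uniform for every $r$. ∎

### B. Properties of the Iterative Performance Index Functions

We first identify the best bound that could hold.

*Lemma 3.3:* Let Assumptions 1–4 hold, and let $\sigma\ge1$. Denote by $J^t$ the value (3) for the data $(F_t,U_t)$, so that $J^t(y)=J_\sigma(ty)/t^2$ for $t>0$.

(a) $J^t(y)$ is finite and jointly continuous on $[0,\infty)\times\mathbb R^n$. On each bounded set, $J_\sigma\le CJ^*$.

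(b) The sequence $\hat V_i=\sigma\Gamma_i$ satisfies $\liminf_i\hat V_i\ge J_\sigma$.

(c) If (1) holds, then $J_\sigma\le\sigma J^*/(1-\gamma(\sigma-1))$.

*Proof:* (a) Take $r_0$ and $M$ from Theorem 3.1. A trajectory of finite unweighted cost enters $\mathcal B_{r_0}$, so $J_\sigma$ is finite. Compactness gives lower semicontinuity, and hence also $J^0(y)\le M\|y\|^2$.

Along an optimal trajectory $(y_k,v_k)$ for $J^t(y)$, (S2) gives $\sigma^N\|y_N\|^2\to0$. Fix a large $N$, and apply the same first $N$ controls from $y'$ to the system $F_{t'}$. For $(t',y')$ near $(t,y)$,

$$J^{t'}(y')\le\sum_{k<N}\sigma^{k+1}U_{t'}(y'_k,v_k)+M\sigma^N\|y'_N\|^2 .$$

Letting $(t',y')\to(t,y)$ and then $N\to\infty$ proves upper semicontinuity. The ratio $J_\sigma(ty)/J_1(ty)$ therefore extends continuously to $t\ge0$, $\|y\|=1$, which gives the last claim.

(b) Here $\hat V_i(x_0)\ge\inf\sum_{k<i}\sigma^{k+1}U(x_k,u_k)$. Apply the compactness argument to nearly minimizing trajectories as $i\to\infty$.

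(c) Along an optimal trajectory for $J^*$, (1) gives $J^*(x_k)\le(\gamma/(\gamma+1))^kJ^*(x_0)$. Interchanging sums of nonnegative terms yields

$$\sum_k\sigma^{k+1}U(x_k,u_k)=\sigma J^*(x_0)+(\sigma-1)\sum_{k\ge1}\sigma^{k}J^*(x_k)\le\frac{\sigma J^*(x_0)}{1-\gamma(\sigma-1)}.\qquad∎$$

By (b), no asymptotic bound below $J_\sigma$ is possible, even without exceptional sets. The main theorem shows that this bound is stable under them.

*Theorem 3.2:* Let Assumptions 1–4 hold, and use any norm. For every $\sigma\ge1$, $\bar r>0$, and $\varepsilon\in(0,1)$, there are $\eta>0$ and $i_0$ such that every $(\sigma+\eta,\eta)$-sequence satisfies

$$\mu_r\{\hat V_i>(1+\varepsilon)J_\sigma\}\le\varepsilon\qquad\forall i\ge i_0,\ 0<r\le\bar r.\tag{8}$$

*Proof: Step 1 (terminal bound).* Apply Theorem 3.1 with $\sigma+1$ in place of $\sigma$ and with $\kappa=2$. On the shell $\mathcal B_r\setminus\mathcal B_{r/2}$, the inequality $\hat V_j>4M\|x\|^2$ implies $\hat V_j>Mr^2$. Sum (7) over dyadic shells and return to the given norm. This yields $r_1,M_1>0$ such that, for small $\eta$, the sets

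$$\mathcal N_j=\{x\in\mathcal B_{r_1}:\hat V_j(x)>M_1\|x\|^2\},\qquad j\ge0,$$

satisfy $d(\mathcal N_j)\le Cb_\nu(C\eta)$. The constants do not depend on $j$, $\eta$, or the sequence.

*Step 2 (a box of nearly optimal trajectories).* Fix $t\in\{0,\bar r\}$ and $y\ne0$. For trajectories of $y_{k+1}=F_r(y_k,v_k)$, consider the inequalities $\|ry_N\|<r_1$ and

$$\sum_{k<N}(\sigma+\eta)^{k+1}U_r(y_k,v_k)+M_1(\sigma+\eta)^N\|y_N\|^2<(1+\varepsilon)J^r(y_0).\tag{9}$$

For large $N$, both hold when $\eta=0$, $r=t$, $y_0=y$, and the controls are optimal for $J^t(y)$. Fix such an $N$. By (S1) and Lemma 3.3(a), both remain true for small $\eta$, for $r$ near $t$, for $y_0$ in a box $Y$ centered at $y$, and for $(v_0,\dots,v_{N-1})$ in a box $W$ with nonempty interior.

Let $\Delta_i=\{\hat V_i>(1+\varepsilon)J_\sigma\}$, and let $i\ge N$. Suppose that $y_0\in Y$ and $ry_0\in\Delta_i$. By (5) and (9), every control sequence in $W$ then leads to one of the events

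$$ry_k\in E_{i-k}\ \text{ for some }k<N,\qquad\text{or}\qquad ry_N\in\mathcal N_{i-N}.\tag{10}$$

*Step 3 (these events are rare).* Draw $(y_0,v_0,\dots,v_{N-1})$ uniformly from $Y\times W$. All $y_k$ lie in a fixed ball $\mathcal B_L$, and for every Borel set $E$,

$$\operatorname{vol}\{z\in\mathcal B_L:rz\in E\}\le d(E)\operatorname{vol}\mathcal B_L.$$

If $t=0$, the map producing $y_k$ tends in $C^1$ to a linear map as $r\to0$. That linear map is onto because $[A\ B]$ has rank $n$. Lemma 3.2 bounds the probability density of $y_k$, uniformly for small $r$.

If $t=\bar r$, take $r=\bar r$. Then $y_k$ has a fixed absolutely continuous distribution. This follows by induction from Assumption 4, since $v_k$ is independent of $y_k$.

In both cases, the probability of (10) tends to zero with $\eta$. Hence so does the volume of $\{y_0\in Y:ry_0\in\Delta_i\}$, uniformly in $i\ge N$, in the sequence, and in the radii considered.

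*Step 4 (covering).* For any $\tau\in(0,1)$, finitely many boxes $Y$ cover $\{\tau\le\|y\|\le1\}$, and $\mu_1(\mathcal B_\tau)=\tau^n$. The case $t=0$ with $\tau^n=\varepsilon/2$ gives (8) for all $r\le r_2$, for some $r_2\in(0,\bar r]$.

Next use $t=\bar r$ and a smaller $\tau$. After decreasing $\eta$ and increasing $i_0$, we obtain $\mu_{\bar r}(\Delta_i)\le\varepsilon(r_2/\bar r)^n$. This implies (8) for $r_2\le r\le\bar r$. ∎

*Corollary 3.1:* If (1) also holds, then (8) remains true with $J_\sigma$ replaced by the right side of (2).

*Proof:* Apply Lemma 3.3(c). ∎

We next determine how large the exceptional sets may be. For a given sequence, define

$$\beta=\lim_{L\to\infty}\ \limsup_{r\to0}\ \sup_i\ \mu_r\{\hat V_i>L\|x\|^2\}.$$

Under Assumptions 1–3, $J^*$ is comparable to $\|x\|^2$ near the origin. Thus $\beta$ measures the fraction of small states on which an iterate can exceed any given multiple of $J^*$. Let $\beta^*(\sigma,\eta)$ be the supremum of $\beta$ over all $(\sigma,\eta)$-sequences.

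*Theorem 3.3:* Let Assumptions 1 and 2 hold, and let $\sigma\ge1$ and $0<\eta<1$.

(a) If Assumption 3 holds, then in a $\sigma$-adapted norm

$$\beta^*(\sigma,\eta)=\begin{cases}b_\nu(\eta),&\eta<\eta_\nu,\\ 1,&\eta>\eta_\nu.\end{cases}\tag{11}$$

In every other norm, $\beta^*$ is at least the right side of (11).

(b) If $(A,B)$ is uncontrollable and $\operatorname{range}A\not\subset\operatorname{range}B$, then $\beta^*(\sigma,\eta)=1$ in every norm. This covers every uncontrollable pair with $A$ invertible.

The lower bounds use only sequences that are error-free outside the sets $E_i$.

*Proof: Step 1 (upper bound).* By (7), for $r\le r_0$,

$$\mu_r\{\hat V_i>L\|x\|^2\}\le b_\nu(\kappa\eta)+(M/L)^{n/2}.$$

Let $L\to\infty$ and then $\kappa\to1$.

*Step 2 (reduction to the linearization).* Let $O_0,\dots,O_N\subset\mathbb R^n\setminus\{0\}$ be open sets of density at most $\eta$ that are invariant under dilation by $e$. Say that they *block* a Borel set $D$ if every trajectory of $F_0$ starting in $D$ has $y_k\in O_k$ for some $k\le N$. We claim that then $\beta^*\ge\mu_1(D)$.

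Put $p_k(x)=\operatorname{dist}(x,\mathbb R^n\setminus O_k)^2$, and define

$$\hat V_i=\Gamma_i+i\,p_k,\qquad k\equiv-i\pmod{N+1},\quad 0\le k\le N.$$

These functions are upper semicontinuous and form a $(1,\eta)$-sequence. For $t=e^{-l}$ and $i=l(N+1)$, unrolling $N+1$ iterations gives

$$t^{-2}\hat V_i(ty_0)\ge\inf\sum_{k=0}^N\big[U_t(y_k,v_k)+(i-k)p_k(y_k)\big],$$

where the infimum is over trajectories of $F_t$.

If the right side stayed bounded along a subsequence $l\to\infty$, compactness would give a trajectory of $F_0$ with $p_k(y_k)=0$ for all $k\le N$. This is impossible for $y_0\in D$. Hence the left side tends to infinity on $D$, and Fatou's lemma proves the claim.

*Step 3 (lower bound in (a)).* We transfer the pattern of [15] and [16, Sec. 4.2] to the state space. Fix $0<\zeta<\eta$. Put $a_j=0$ for $j<0$ and

$$a_j=\min\Big\{1,\ \zeta\Big/\prod_{l=1}^{\nu-1}(1-a_{j-l})\Big\}\qquad(j\ge0),$$

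stopping if the value one is reached. This sequence is nondecreasing. If it never stops, its limit solves $a(1-a)^{\nu-1}=\zeta$.

- If $\eta>\eta_\nu$, choose $\zeta>\eta_\nu$. Then the sequence stops, and we choose $N$ with $a_N=1$.
- If $\eta<\eta_\nu$, induction gives $a_j\le s(\zeta)$, so $a_j\to s(\zeta)$. We take $N$ large, except that we take $N=0$ if $\nu=1$.

For $k\ge0$, let $I_k=[0,a_{N-k})\subset\mathbb R/\mathbb Z$. Then $I_k=\emptyset$ for $k>N$. For $k\le N$, the set

$$I_k\times I_{k+1}^c\times\dots\times I_{k+\nu-1}^c$$

has Haar measure at most $\zeta$. Enclose it in an open set $C_k$ whose closure has measure less than $\eta$.

Let $\ell_1,\dots,\ell_\nu$ be the coordinate functionals of a longest chain in (6). For a positive integer $f$, put $\varphi(z)=f\ln|z|\bmod1$. Where all $\ell_jy\ne0$, put $\Phi(y)=(\varphi(\ell_1y),\dots,\varphi(\ell_\nu y))$.

The Fourier coefficients of the distribution of $\Phi$ under $\mu_r$ have moduli independent of $r$. The vector $(\ln|\ell_jy|)_j$ has a probability density, so the nonconstant coefficients tend to zero as $f\to\infty$ by the Riemann–Lebesgue lemma. The distribution therefore converges weakly to Haar measure, uniformly in $r$. For small $\theta$ and large $f$, the sets

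$$O_k=\Phi^{-1}(C_k)\cup\{y:\min_j|\ell_jy|<\theta\|y\|\}$$

thus have density at most $\eta$. They are open, exclude the origin, and are invariant under dilation by $e$.

We show that they block

$$D=\{y:\text{all }\ell_jy\ne0,\ \text{and }\varphi(\ell_jy)\in I_{j-1}\text{ for some }j\}.$$

Suppose that a trajectory of $F_0$ from $D$ has $y_k\notin O_k$ for all $k\le N$. Put $z_k=\ell_1y_k$, so that $\ell_jy_k=z_{k+j-1}$ by (6). A nonzero $y_k\notin O_k$ has all $\ell_jy_k\ne0$, and for $\nu\ge2$ this forces $y_{k+1}\ne0$. Hence $z_0,\dots,z_{N+\nu-1}$ are nonzero.

Let $k$ be the largest of these indices with $\varphi(z_k)\in I_k$. It exists because $y_0\in D$, and it is at most $N$. By maximality, $\Phi(y_k)\in C_k$, which is a contradiction.

Finally, $\mu_1(D)\to1-\prod_{k<\nu}(1-a_{N-k})$ as $f\to\infty$. This limit equals one if $\eta>\eta_\nu$. If $\eta<\eta_\nu$, it can be made arbitrarily close to $b_\nu(\eta)$ by the choice of $\zeta$ and $N$.

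*Step 4 (proof of (b)).* By the Hautus test, there is a nonzero complex row vector $\ell$ with $\ell A=\chi\ell$ and $\ell B=0$.

Suppose that $\chi\ne0$. Then $\psi(y)=\ln|\ell y|\bmod1$ advances by $\ln|\chi|$ at each step of $F_0$, whatever the control. Its distributions under the measures $\mu_r$ are rotations of one absolutely continuous distribution. Cover the circle by sufficiently short open arcs $I_0,\dots,I_N$. The sets $O_k=\psi^{-1}(I_k+k\ln|\chi|)$ then have density at most $\eta$ and block $\{y:\ell y\ne0\}$.

Suppose that $\chi=0$. Take $O_0=\emptyset$ and $O_1=\{y:|\ell y|<\theta\|y\|\}$ with $\theta$ small. These sets block $\{y:Ay\notin\operatorname{range}B\}$, since from such a state $y_1\ne0$ and $\ell y_1=0$.

In both cases the blocked set has full measure, and Step 2 applies. ∎

With additional smoothness, Theorem 3.2 becomes quantitative near the origin.

*Theorem 3.4:* Let Assumptions 1–3 hold, let $F$ and $U$ be $C^2$ near the origin, and let $A$ be invertible. Fix $\sigma\ge1$ and any norm.

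(a) There are $C,r_0>0$ and $q\in(0,1)$ such that every $(\sigma,\eta)$-sequence with $\eta>0$ satisfies

$$\mu_r\{\hat V_i>(1+C\eta^{2/n}+Cq^i)J_\sigma\}\le C\eta\qquad\forall i\ge0,\ 0<r\le r_0.\tag{12}$$

In the LQ case, one may take $r_0=\infty$.

(b) The exponent $2/n$ is optimal for every such LQ problem with $\hat V_0=J_\sigma$. Specifically, for each $C_1$ there is $c>0$ such that, for all small $\eta$, some $(\sigma,\eta)$-sequence satisfies $\mu_1\{\hat V_i>(1+c\eta^{2/n})J_\sigma\}>C_1\eta$ for infinitely many $i$.

*Proof: Step 1 (local regularity).* Results of this type are classical [18], and we include an argument. Choose $K_0$ with $A+BK_0$ nilpotent, and write $u_k=K_0x_k+v_k$. Work in the Hilbert space of sequences with squared norm $\sum_k\sigma^k|\cdot_k|^2$. It embeds in $\ell^\infty$, so termwise application of $F$ and the cost in (3) are $C^2$ near zero.

By nilpotence and the implicit function theorem, the trajectory and its cost $\Psi(x_0,v)$ are $C^2$ functions of small $(x_0,v)$. We have $D\Psi(0)=0$, and the Hessian at zero is coercive because $Q,R>0$. Hence $D_v\Psi=0$ has a locally unique $C^1$ solution $v(x_0)$.

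Optimal trajectories from small states are small in this Hilbert space, by (S2) and the bound $J_\sigma\le M\|x\|^2$. They therefore coincide with this solution. It follows that the optimal feedback $u_\sigma$ and the gradient $DJ_\sigma(x)=D_x\Psi(x,v(x))$ are $C^1$. In particular, $J_\sigma(x)=x^TPx+o(|x|^2)$ with $P>0$.

The Bellman equation is $J_\sigma=\sigma\min_u\{U+J_\sigma\circ F\}$. Taylor expansion at its minimizer gives, for small $x$ and $w$,

$$\sigma\big[U(x,u_\sigma(x)+w)+J_\sigma(F(x,u_\sigma(x)+w))\big]\le J_\sigma(x)+C|w|^2.\tag{13}$$

Put $K=Du_\sigma(0)$ and $A_c=A+BK$. Expanding the first-order condition and the Bellman equation at zero gives

$$RK+B^TPA_c=0,\qquad P=\sigma(Q+K^TRK+A_c^TPA_c).$$

By the first identity, $A_cx=0$ implies $Kx=0$ and then $Ax=0$. Thus $A_c$ is invertible. By the second, $\sigma\|A_c\|^2<1$ in the norm $\|x\|^2=x^TPx$. It suffices to prove (a) in this norm. Choose $\rho$ with $\|A_c\|<\rho<\sigma^{-1/2}$, and put $q=\sigma\rho^2$.

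*Step 2 (proof of (a)).* Take $y_0$ uniform on $\mathcal B_1$ and $w_k$ uniform on $[-1,1]^m$, all independent. Set

$$t_k=r\rho^k,\qquad x_k=t_ky_k,\qquad u_k=u_\sigma(x_k)+ht_kw_k.$$

Then $y_{k+1}=f_k(y_k,hw_k)$. For small $r$, the maps $f_k(y,z)$ are uniformly $C^1$-close to $\rho^{-1}(A_cy+Bz)$. For small $r$ and $h$, all $y_k$ therefore remain in $\mathcal B_1$.

For fixed $w_k$, the map $f_k$ is injective on $\mathcal B_1$, with Jacobian bounded away from zero. Hence the probability density of $y_k$ is at most $C$ for $k<\nu$.

For $k\ge\nu$, condition on $\mathcal F_{k-\nu}$. Uniformly in $h$, the derivative of $y_k/h$ with respect to $(w_{k-\nu},\dots,w_{k-1})$ is close to

$$[\rho^{-\nu}A_c^{\nu-1}B,\ \dots,\ \rho^{-1}B].$$

This matrix has rank $n$, because feedback preserves the controllability index. By Lemma 3.2, the conditional probability density of $y_k$ is at most $Ch^{-n}$.

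Choose $h=C'\eta^{1/n}$, with $C'$ so large that the conditional probability of $\{x_k\in E_{i-k}\}$ is at most $\eta_\nu/2$. We may assume that $\eta$ is small, since otherwise (12) holds with a larger $C$.

Multiply (13) at time $k$ by $\sigma^k$ and sum. By (5), every realization that avoids the exceptional sets gives

$$\hat V_i(x_0)\le J_\sigma(x_0)+C(h^2+q^i)r^2.$$

Lemma 3.1, with parameters $\alpha=C\eta$ and $\eta_\nu/2$, shows that this inequality fails on a set of $\mu_r$-measure at most $C\eta$. Summing over dyadic shells and using $J_\sigma\ge c\|x\|^2$ proves (12). In the LQ case, no step requires $r$ to be small.

*Step 3 (proof of (b)).* Fix $N>8^nC_1$. For $0\le k<N$, choose points $\xi_k$ with distinct norms in $[1/2,3/4]$ such that $\|A_c^k\xi_k\|=\|A_c^k\|\,\|\xi_k\|$. Put

$$h=\eta^{1/n}/4,\qquad O_k=A_c^k(\xi_k+\mathcal B_h).$$

The set $O_k$ has volume $|\det A_c|^k\operatorname{vol}\mathcal B_h$. Its points have norm at least $\|A_c^k\|/4\ge|\det A_c|^{k/n}/4$. Hence $d(O_k)\le\eta$.

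Let $\hat V_i=\sigma\Gamma_i+\mathbf 1_{O_k}$ for $k\equiv-i\pmod N$. By induction, $\hat V_i\ge J_\sigma$. In the LQ case, the left side of (13) equals $J_\sigma(x)+\sigma w^T(R+B^TPB)w$. For positive multiples $i$ of $N$, it follows that

$$\hat V_i(x_0)-J_\sigma(x_0)\ge\inf\sum_{k<N}\big[\mathbf 1_{O_k}(x_k)+w_k^TRw_k\big],\qquad x_{k+1}=A_cx_k+Bw_k.$$

If $x_0\in\xi_k+\mathcal B_{h/2}$ and $x_k\notin O_k$, then $\|\sum_{j<k}A_c^{-j-1}Bw_j\|>h/2$. The infimum is therefore at least $c_Nh^2$ on each of the $N$ balls $\xi_k+\mathcal B_{h/2}$.

For small $\eta$, these balls are disjoint, lie in $\mathcal B_1$, and have total $\mu_1$-measure $N\eta/8^n>C_1\eta$. Since $J_\sigma$ is bounded on $\mathcal B_1$, (b) follows. ∎

*Remark 3.1:* The density must be controlled at arbitrarily small radii. For any $\tau>0$, the sequence $\hat V_i=\Gamma_i+\mathbf 1_{\mathcal B_\tau}$ satisfies $\hat V_i\ge ci$ everywhere, although its exceptional set can have arbitrarily small volume.

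*Remark 3.2:* There is no corresponding lower bound on the iterates. Let $F(x,u)=x+u$ and $U=U_0$. Set $\hat V_i=0$ at rational points and $\hat V_i=\Gamma_i$ elsewhere. For $i\ge2$, we then have $\hat V_i(x)=x^TQx<J^*(x)$ almost everywhere. Minimization avoids rare overestimates, but it selects rare underestimates.

## IV. CONSEQUENCES FOR NEURAL NETWORK IMPLEMENTATION

Theorem 3.2 allows the uniform error condition on the critic to be replaced by a condition on its mean relative error.

*Corollary 4.1:* Let Assumptions 1–4 hold, let $p>0$, and take $\sigma,\bar r,\varepsilon,\eta,i_0$ as in Theorem 3.2. If the critics $\hat V_i\ge0$ are continuous and

$$\int\big(\max\{\hat V_i/\Gamma_i-\sigma,\,0\}\big)^p\,d\mu_r\le\eta^{p+1}\qquad\forall i\ge1,\ r>0,$$

then (8) holds.

*Proof:* The function $\Gamma_i$ is upper semicontinuous, and it is positive away from the origin. Markov's inequality gives $d\{\hat V_i>(\sigma+\eta)\Gamma_i\}\le\eta$, so Theorem 3.2 applies. ∎

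For $\sigma=1$ and $p=2$, a small mean-square relative error at every scale thus gives $\hat V_i\le(1+\varepsilon)J^*$ at most states of $\mathcal B_{\bar r}$, for each large $i$. No bound on the Lipschitz constants of the networks is required.

*Remark 4.1:* Suppose that $\pi_j\ge0$ for all $j$. Apply the computed laws in reverse order, so that $u_k=\hat v_{i-1-k}(x_k)$. Telescoping (4) gives

$$\sum_{k<i}U(x_k,u_k)+\hat V_0(x_i)\le\hat V_i(x_0).$$

Hence (8) and (12) also bound the cost incurred over these $i$ steps.

## V. EXAMPLES

Both examples are worked analytically and use $U=|x|^2+u^2$.

*Example 5.1:* The first example in [1] is $x_{k+1}=x_k+\sin(0.1x_k^2+u_k)$. It is analytic, every state can be steered to zero, and $A=B=1$. Thus Assumptions 1–4 hold with $\nu=1$.

Since $|x_{k+1}|\ge|x_k|-1$, the function $J^*$ grows at least cubically. No finite $\gamma$ therefore satisfies (1) globally. Theorem 3.2 nevertheless applies for every $\sigma$. By Lemma 3.3(a) and the scalar Riccati equation,

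$$\lim_{x\to0}\frac{J_\sigma(x)}{x^2}=P_\sigma=\frac{2\sigma-1+\sqrt{4\sigma^2+1}}2 .$$

Even near the origin, taking $u=x$ in (1) forces $\gamma\ge2P_1=1+\sqrt5$, and hence $\sigma<1.31$. At $\sigma=1.3$, the factor in (2) exceeds $44$, whereas $P_\sigma/P_1<1.36$.

*Example 5.2:* Consider the discretized pendulum

$$F(x,u)=\big(x_1+\tau x_2,\ x_2+\tau(\sin x_1+u)\big),\qquad0<\tau<1.$$

It is analytic and can be steered to zero in two steps. Assumptions 1–4 hold with $\nu=2$, and $A$ is invertible. In an adapted norm, (11) gives

$$\beta^*(\sigma,\eta)=1-\tfrac14\big(1+\sqrt{1-4\eta}\big)^2,\qquad\eta<\tfrac14 .$$

This is about $0.103$ at $\eta=0.05$. It approaches $3/4$ as $\eta$ increases to $1/4$, and $\beta^*=1$ for every $\eta>1/4$. The excess error in (12) is linear in $\eta$.

## VI. CONCLUSION

Under Assumptions 1–4, the upper bound for iterative ADP requires neither a restriction on $\sigma$ nor an error bound at every state. The optimal bound $J_\sigma$ persists in measure under arbitrary errors on sets of sufficiently small density. Near the origin and in an adapted norm, breakdown occurs at density $(\nu-1)^{\nu-1}/\nu^\nu$, and no norm gives a higher threshold.

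We have not determined the behavior at the threshold itself, or a global version of the rate (12) for nonlinear systems. Convergence of the iterates and stability of the individual control laws are not claimed.
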